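# Potential-Based Agnostic Boosting at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Kalai and Kanade (2009) showed that $T$ calls to an agnostic weak learner with advantage $\gamma$ and slack $\epsilon_0$ bring the correlation of a boosted classifier within $\sqrt{29}/(\gamma\sqrt T)$ of the benchmark $\rho=\mathrm{cor}(\mathcal C)-\epsilon_0/\gamma$. We determine the best possible rate, including its leading constant, at every noise level. It is $K(\rho)\sqrt{1-\gamma^2}/(\gamma\sqrt T)$, where $K$ is an explicit transform of the Gaussian isoperimetric function. An efficient relabeling algorithm attains this rate without knowing $\rho$, and no black-box booster does better. In the worst case, the constant $29$ in the number of calls becomes $0.0762$ asymptotically. The gain is unbounded as $\rho$ approaches $0$ or $1$, where a fixed relative accuracy takes only logarithmically many calls.

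## 1 Introduction

A boosting algorithm pays for accuracy with calls to a weak learner. For noiseless data, Freund's boost-by-majority algorithm [8] makes the best possible use of these calls. In the agnostic setting [19], the basic guarantee is that of Kalai and Kanade [1]. Suppose the weak learner recovers a $\gamma$ fraction of the best correlation in a class $\mathcal C$, up to an additive $\epsilon_0$. Then $29/(\gamma^2\epsilon^2)$ calls on relabeled data give correlation $\rho-\epsilon$, where $\rho=\mathrm{cor}(\mathcal C)-\epsilon_0/\gamma$.

This paper shows that the right number of calls is
$$(1+o(1))\,\frac{(1-\gamma^2)K(\rho)^2}{\gamma^2\epsilon^2},\qquad K(\rho)=\frac{1+\rho}{2}\;I\!\left(\frac{1-\rho}{1+\rho}\right).$$
Here $I(a)$ is the standard normal density at the point whose upper tail has probability $a$. The $o(1)$ term vanishes as $\epsilon/\min\{\rho,1-\rho\}\to0$, uniformly in the other parameters when $\gamma$ is bounded away from $1$.

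We make two contributions. The first is an algorithm that attains this bound under the assumption of [1]. It only relabels examples, so the weak learner has to succeed for just one marginal distribution. Its main routine appears in Figure 1. Since $K^2<0.0762$, it saves a factor of about $380$ at the worst noise level. Elsewhere the order of growth improves as well. For example, reaching 99% of a small correlation $\rho$ takes $O(\gamma^{-2}\log(1/\rho))$ calls, where [1] uses order $\gamma^{-2}\rho^{-2}$.

The second contribution is a lower bound with the same leading constant at every $\rho$. It allows unlimited computation, arbitrary aggregation rules and parallel calls. In particular, the worst-case order $1/(\gamma^2\epsilon^2)$ cannot be improved.

---

**HINGE VOTE**$(k,\theta,B,g)$

Inputs: number of rounds $k$, offset $\theta\in\mathbb R$, head start $B\ge0$, classifier $g$ (unused if $B=0$).

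1. Let $H^0=Bg$.
2. For $t=1,\dots,k$:
   - (a) Define $z^{t-1}(x,y)=B-\theta+\gamma(t-1)-yH^{t-1}(x)$.
   - (b) Define $w^t=\frac12\left[\phi_{k-t}(z^{t-1}+\gamma+1)-\phi_{k-t}(z^{t-1}+\gamma-1)\right]$.
   - (c) Run the weak learner on fresh data, in which each label is kept with probability $w^t(x,y)$ and is otherwise replaced by a random sign. Call the result $h^t$.
   - (d) Let $H^t=H^{t-1}+h^t$.
3. Return the score $H^k$.

---

Figure 1: The main routine. The potential $\phi_j(z)$, defined in Section 1.1, is the expected hinge loss of an example with deficit $z$ if the remaining $j$ votes are independent coins of bias $\gamma$.

**Related work.** Feldman [2] independently gave a distribution-specific booster with the same order of calls as [1]. Brukhim, Chen, Hazan and Moran [3] derived the rate $O(1/(\gamma\sqrt T))$ from online convex optimization. Our Lemma 1 and the randomized rounding of a clipped vote follow their analysis. Ghai and Singh [4, 5] reduced the number of examples, but not the order of the number of calls. Da Cunha *et al.* [6, 7] obtained nearly optimal sample complexity for distribution-free weak learners, with a number of calls at least exponential in the weak learner's sample size. We do not address sample reuse. To our knowledge, no earlier work identifies the optimal constant or the optimal dependence on $\rho$.

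Defining a potential by a random walk is the idea behind boost-by-majority [8] and Schapire's drifting games [9]. Subtracting a fixed target margin in each round appears in SmoothBoost [20]. We apply these ideas to the hinge loss, and obtain the sharp constant by giving a preliminary classifier a head start. Feldman [2] observed that hard-core constructions of optimal density [10, 11] yield agnostic boosters; see also [12]. In view of the iteration counts in [11, 12], we regard the low-noise half of our preliminary Theorem 2 as essentially known.

Weak learners that answer from a list of random truth tables are standard in lower bounds for noiseless boosting [8, 13, 14]. What is new here is the joint distribution of the tables. The function $I$ also appears in Mertens and Zamir's theorem on the maximal variation of a bounded martingale [15], which we do not use.

### 1.1 Preliminaries

Let $X$ be finite or countable. A marginal $\mu$ on $X$ and a function $f:X\to[-1,1]$ define the distribution $\mathcal D=\langle\mu,f\rangle$ on $X\times\{-1,1\}$ with $\mathbb E[y\mid x]=f(x)$. Write $\mathrm{cor}(h,\mathcal D)=\mathbb E[yh(x)]$, which equals $1-2\,\mathrm{err}(h,\mathcal D)$ for binary $h$. For a class $\mathcal C$ of binary classifiers, $\mathrm{cor}(\mathcal C,\mathcal D)$ is the supremum of their correlations and $\mathrm{err}(\mathcal C,\mathcal D)$ is the infimum of their errors. We drop $\mathcal D$ when it is clear.

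Given $w:X\times\{-1,1\}\to[0,1]$, the *relabeled distribution* $R_{\mathcal D,w}$ keeps the label of $(x,y)\sim\mathcal D$ with probability $w(x,y)$, and otherwise substitutes a uniform sign. Its marginal is $\mu$, and
$$\mathrm{cor}(h,R_{\mathcal D,w})=\mathbb E_{\mathcal D}[w(x,y)\,y\,h(x)].\tag{1}$$
Answers to label queries can be relabeled in the same way. As in [1], our upper bounds therefore cover weak learners that make active or membership queries.

**Definition 1** ([1]). *An algorithm $W$ is a $(\gamma,\epsilon_0,\delta)$ weak learner for $\mathcal C$ and $\mu$ if, on every $\mathcal D'=\langle\mu,f'\rangle$, with probability at least $1-\delta$ it returns $h:X\to[-1,1]$ with $\mathrm{cor}(h,\mathcal D')\ge\gamma\,\mathrm{cor}(\mathcal C,\mathcal D')-\epsilon_0$.*

A call *succeeds* if this inequality holds. The *benchmark* is $\rho=\mathrm{cor}(\mathcal C,\mathcal D)-\epsilon_0/\gamma$. A *threshold* of a score $H:X\to\mathbb R$ is a classifier $\mathrm{sign}(H-\tau)$ with $\tau\in[-\infty,\infty]$, where $\mathrm{sign}(0)=1$.

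Let $N$ be standard normal and let $z_+=\max\{z,0\}$. For $r\in[0,1]$, define $\nu(r)=\min\{r,1-r\}$ and
$$K(r)=\inf_{\theta\in\mathbb R}\left\{\frac{1-r}2\,\theta+\frac{1+r}2\,\mathbb E(N-\theta)_+\right\},\qquad \Delta_T(r)=\frac{K(r)\sqrt{1-\gamma^2}}{\gamma\sqrt T}.\tag{2}$$
For $0<r<1$, the minimizer satisfies $\Pr[N>\theta]=a$, where $a=(1-r)/(1+r)$. At that point $\mathbb E(N-\theta)_+=I(a)-a\theta$, which gives the formula for $K$ in the introduction. For $r<0$ we set $\nu(r)=K(r)=0$.

Finally, let $\xi_1,\xi_2,\dots$ be independent signs of mean $\gamma$, and put
$$S_k=\sum_{i=1}^k(\gamma-\xi_i),\qquad \phi_k(z)=\mathbb E(z+S_k)_+ .$$
The walk $S_k$ has mean $0$ and variance $\sigma_k^2=(1-\gamma^2)k$. Each $\phi_k$ is convex, nondecreasing and $1$-Lipschitz, so the weights in Figure 1 lie in $[0,1]$. They are efficiently computable, since $\phi_k(z)$ is a sum of $k+1$ binomial terms. Hoeffding's inequality and its integral give, for $u\ge\sqrt k$,
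$$\Pr[\pm S_k\ge u]\le e^{-u^2/2k},\qquad \mathbb E(\pm S_k-u)_+\le\frac ku\,e^{-u^2/2k}\le u\,e^{-u^2/2k}.\tag{3}$$

## 2 Formal boosting procedure and main results

The full procedure, given in Figure 2, runs HINGE VOTE three times. Two short runs produce a preliminary classifier $g$. A long run then starts from $g$.

---

**OPTIMAL AGNOSTIC BOOSTER**

Inputs: weak learner $W$, advantage $\gamma$, budget $T$, and $\lambda,\epsilon,\delta\in(0,1/2]$.

Let $n=\lceil 2\ln(1/\epsilon)/(\lambda\gamma)^2\rceil$, $k=T-2n$ and $s=\lceil32\ln(8/\delta)/(\lambda\epsilon)^2\rceil$.

1. Run HINGE VOTE for $n$ rounds with $B=0$, once with $\theta=\lambda\gamma n$ and once with $\theta=-\lambda\gamma n$.
2. Among the thresholds of these two scores, let $g$ have the largest correlation on $s$ fresh examples.
3. Let $\hat r$ be that empirical correlation, clipped to $[\epsilon/2,1-\epsilon/2]$. Set $v=\nu(\hat r)$ and $B=\sqrt{2k\ln(1/(\lambda v))}$. Choose $\theta$ with
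$$\Pr[S_k>\theta]\le\frac{1-\hat r}{1+\hat r}\le\Pr[S_k\ge\theta].$$
4. Let $H$ be the score returned by HINGE VOTE$(k,\theta,B,g)$.
5. Among $g$ and the thresholds of $H$, output the classifier with the largest correlation on $s$ further fresh examples.

---

Figure 2: The full procedure. It is given neither $\rho$ nor $\epsilon_0$.

**Theorem 1.** *For every $\zeta\in(0,1)$ there are constants $\lambda$ and $C_0$ with the following property. Let $W$ be a $(\gamma,\epsilon_0,\delta)$ weak learner for $\mathcal C$ and $\mu$, with $0<\gamma\le1-\zeta$. Let $\epsilon\in(0,1/2]$ and $T\ge C_0\ln(1/\epsilon)/\gamma^2$. Then the procedure of Figure 2 makes $T$ calls to $W$ and, with probability at least $1-(T+2)\delta$, outputs $h$ with*
$$\mathrm{cor}(h,\mathcal D)\ \ge\ \mathrm{cor}(\mathcal C,\mathcal D)-\frac{\epsilon_0}{\gamma}-(1+\zeta)\,\frac{K(\rho)\sqrt{1-\gamma^2}}{\gamma\sqrt T}-\epsilon .$$

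The tolerance $\epsilon$ enters the condition on $T$ only logarithmically. If $\gamma>1-\zeta$, one can first multiply the weak hypotheses by $(1-\zeta)/\gamma$, which leaves $\rho$ unchanged. The preliminary classifier has a guarantee of its own.

**Theorem 2.** *Let $W$ be a $(\gamma,\epsilon_0,\delta)$ weak learner for $\mathcal C$ and $\mu$, with $0<\gamma\le1$, and let $\lambda,\epsilon\in(0,1/2]$. Steps 1 and 2 make $2n=O(\ln(1/\epsilon)/(\lambda\gamma)^2)$ calls. With probability at least $1-(2n+1)\delta$,*
$$\mathrm{cor}(g,\mathcal D)\ge\rho-3\lambda\,(\nu(\rho)+\epsilon).$$

The lower bound holds in the following model.

**Definition 2.** *Let $X$ be finite, let $\mu$ be uniform, and let $W$ take samples of size $m$. A $(T,\ell)$ black-box booster is a randomized procedure that knows $X$ and all numerical parameters, but not $\mathcal C$. It may query up to $\sqrt{|X|}$ labels at any time. In each of $T$ rounds it submits up to $\ell$ arbitrary labeled samples to $W$, and then receives the truth tables of the answers. It outputs any function $h:X\to[-1,1]$.*

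For large $X$, the procedure of Figure 2 is a $(T,1)$ black-box booster.

**Theorem 3.** *For every $\zeta\in(0,1)$ there is a constant $C_1$ with the following property. Let $0<\gamma\le1-\zeta$, $\epsilon_0,\delta>0$, $0<\rho\le1-\epsilon_0/\gamma$, $\ell\ge1$ and $T\ge C_1\ln(1/\nu(\rho))/\gamma^2$. Then there is an $m$ such that, for all sufficiently large $X$ and every $(T,\ell)$ black-box booster, there are $\mathcal C$, $\mathcal D=\langle\mu,f\rangle$, and a $(\gamma,\epsilon_0,\delta)$ weak learner for $\mathcal C$ and $\mu$ with sample size $m$, for which:*

1. *$\rho\le\mathrm{cor}(\mathcal C,\mathcal D)-\epsilon_0/\gamma\le\rho+2/|X|$;*
2. *with probability at least $0.9$, the output satisfies $\mathrm{cor}(h,\mathcal D)\le\rho-(1-\zeta)\Delta_T(\rho)$.*

*If item 1 is replaced by $\rho\le\mathrm{cor}(\mathcal C,\mathcal D)\le\rho+\epsilon_0/\gamma$, the weak learner can be taken to satisfy Definition 1 for every marginal on $X$.*

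The last statement shows that, when $\epsilon_0$ is negligible, reweighting examples does not improve even the leading constant. Note that $m$ is chosen after $T$ and $\ell$. The theorem thus concerns boosters whose number of calls does not grow with the weak learner's sample size.

## 3 Analysis of the Boosting Algorithm

The analysis has three parts. We first show that the potential rises by at most $\gamma(1-\rho)$ in each round. This is the amount that the benchmark allows, so the excess error is controlled by the initial potential.

We then compare the initial potential with its Gaussian counterpart, uniformly in $\rho$.

Finally we account for the head start. The potential charges for the fluctuations of the vote only on examples near the kink of the hinge. The head start moves the examples that $g$ misclassifies far from the kink, so only about a $(1+\rho)/2$ fraction of the examples is charged. This explains the prefactor in $K$.

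**Lemma 1.** *If $h$ is returned by a successful call on $R_{\mathcal D,w}$, then $\mathbb E_{\mathcal D}[w(x,y)(\gamma-yh(x))]\le\gamma(1-\rho)$.*

*Proof.* For $c\in\mathcal C$ we have $1-yc(x)\ge0$. Since $w\le1$, equation (1) gives
$$\mathrm{cor}(c,R_{\mathcal D,w})=\mathbb E[w]-\mathbb E[w\,(1-yc)]\ge\mathbb E[w]-1+\mathrm{cor}(c,\mathcal D).$$
Hence $\mathbb E[w\,yh]\ge\gamma(\mathbb E[w]-1+\mathrm{cor}(\mathcal C,\mathcal D))-\epsilon_0=\gamma\,\mathbb E[w]-\gamma(1-\rho)$. □

**Lemma 2.** *Let $w=\frac12[\phi_j(z+\gamma+1)-\phi_j(z+\gamma-1)]$. For every $u\in[-1,1]$,*
$$\phi_j(z+\gamma-u)\le\phi_{j+1}(z)+w\,(\gamma-u).$$

*Proof.* By convexity, the left side is at most $\frac{1+u}2\phi_j(z+\gamma-1)+\frac{1-u}2\phi_j(z+\gamma+1)$. This is affine in $u$ with slope $-w$. At $u=\gamma$ it equals $\phi_{j+1}(z)$, by conditioning on one step of the walk. □

**Lemma 3.** *Suppose that $M=B-\theta+\gamma k>0$ and that all calls in HINGE VOTE$(k,\theta,B,g)$ succeed. Then some threshold $h$ of the returned score satisfies*
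$$M\,(\rho-\mathrm{cor}(h))\le\mathbb E_{\mathcal D}\big[\phi_k(B-\theta-Byg(x))\big]-(B-\theta)(1-\rho).$$

*Proof.* For $0\le t\le k$, let $z^t=B-\theta+\gamma t-yH^t(x)$ and $\Phi_t=\mathbb E_{\mathcal D}[\phi_{k-t}(z^t)]$. Since $z^t=z^{t-1}+\gamma-yh^t(x)$, Lemmas 2 and 1 give $\Phi_t\le\Phi_{t-1}+\gamma(1-\rho)$. Therefore
$$\mathbb E\,(M-yH^k(x))_+=\Phi_k\le\Phi_0+\gamma k(1-\rho).$$
Draw $\tau$ uniformly from $[-M,M]$. For each $(x,y)$, the probability that $\mathrm{sign}(H^k(x)-\tau)\ne y$ is at most $(M-yH^k(x))_+/(2M)$. So some threshold $h$ has $M(1-\mathrm{cor}(h))\le\Phi_0+\gamma k(1-\rho)$. Subtracting $M(1-\rho)$ from both sides proves the lemma. □

To select a threshold we use the Dvoretzky–Kiefer–Wolfowitz inequality [16]. It states that an empirical distribution function on $s$ points is uniformly within $u$ of the true one, except with probability $2e^{-2su^2}$. The error of a threshold is $\Pr[y=1,H<\tau]+\Pr[y=-1,H\ge\tau]$. Apply the inequality to each of these two terms, for two scores, with $u=\lambda\epsilon/8$. (In Step 5, regard $g$ as the second score.) It follows that in each of Steps 2 and 5, except with probability $\delta$, all empirical correlations are within $\lambda\epsilon/2$ of the true ones. The selected classifier is then within $\lambda\epsilon$ of the best candidate.

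Conditioned on the past, each call to $W$ fails with probability at most $\delta$. In the proofs of Theorems 1 and 2 we assume that all calls and selections succeed. A union bound gives the stated probabilities.

*Proof of Theorem 2.* If $\rho<0$, the claim holds because one of the two constant thresholds has nonnegative correlation. Let $\rho\ge0$ and $u=\lambda\gamma n$. Then $u^2/n\ge2\ln(1/\epsilon)\ge1$, so (3) gives
$$\phi_n(-u)\le u\epsilon,\qquad \phi_n(u)=u+\mathbb E(-S_n-u)_+\le u+u\epsilon.$$
With $B=0$, the right side of Lemma 3 is $\phi_n(-\theta)+\theta(1-\rho)$. This is at most $u(1-\rho+\epsilon)$ for $\theta=u$, and at most $u(\rho+\epsilon)$ for $\theta=-u$. In both runs $M\ge\gamma n/2$. So some candidate has correlation at least $\rho-2\lambda(\nu(\rho)+\epsilon)$. Selection loses at most a further $\lambda\epsilon$. □

We next collect the properties of $K$ that we need. For $0<r<1$, the number $a=(1-r)/(1+r)$ satisfies
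$$\nu(r)/2\le\min\{a,1-a\}\le2\nu(r).\tag{4}$$

**Lemma 4.**

*(a) $K(r)=\Theta\big(\nu(r)\sqrt{\ln(1/\nu(r))}\big)$ on $(0,1)$, with absolute constants.*

*(b) If $0<\rho<1$ and $|r-\rho|\le u\,\nu(\rho)$ with $u<1$, then $|K(r)-K(\rho)|\le uK(\rho)$.*

*(c) The maximum of $K$ is the solution $\theta_*=0.2760\ldots$ of $\theta=\mathbb E(N-\theta)_+$.*

*Proof.* The function $I$ is continuous and positive on $(0,1)$, and symmetric about $1/2$. The usual Gaussian tail estimate gives $I(a)\sim a\sqrt{2\ln(1/a)}$ as $a\to0$. With (4), this proves (a).

By (2), $K$ is concave on $[0,1]$, and it is nonnegative. So $K(r)/r$ is nonincreasing and $K(r)/(1-r)$ is nondecreasing. Hence $K(r)/K(\rho)$ lies between $r/\rho$ and $(1-r)/(1-\rho)$, which proves (b).

Taking $\theta=\theta_*$ in (2) gives $K\le\theta_*$. Equality holds at the $r$ for which $\theta_*$ is the minimizer. □

The binomial counterpart of (2) is
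$$G_k(r,\theta)=\frac{1-r}2\,\theta+\frac{1+r}2\,\mathbb E(S_k-\theta)_+,\qquad G_k(r)=\inf_\theta G_k(r,\theta).$$
The one-sided derivatives in $\theta$ show that the quantile chosen in Step 3 minimizes the convex function $G_k(\hat r,\cdot)$. The next lemma is used for both the upper and the lower bound.

**Lemma 5.** *For all $\zeta,\lambda\in(0,1)$ there is a $C$ such that, whenever $0<\gamma\le1-\zeta$, $0<r<1$ and $k\ge C\ln(1/\nu(r))$,*
$$(1-\lambda)\,\sigma_kK(r)\le G_k(r)\le(1+\lambda)\,\sigma_kK(r).$$

*Proof.* For a centered random variable $Z$, let $q_Z$ be a nonincreasing function on $(0,1)$ that has the distribution of $Z$ under Lebesgue measure. Put
$$J_Z(a)=\inf_\theta\{a\theta+\mathbb E(Z-\theta)_+\}=\int_0^aq_Z(t)\,dt,$$
where the infimum is attained at $\theta=q_Z(a)$. Take $Z=S_k/\sigma_k$ and $a=(1-r)/(1+r)$. Then $G_k(r)/(\sigma_kK(r))=J_Z(a)/J_N(a)$, and $J_N=I$. Since $J_Z(a)=J_{-Z}(1-a)$, we may assume $a\le1/2$ if we allow $Z=\pm S_k/\sigma_k$.

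Suppose the lemma is false. By (4), there is then a sequence of parameters along which $\sigma_k^2/\ln(1/a)\to\infty$ while the ratio stays away from $1$. Pass to a subsequence on which $a$ converges. Throughout, $Z$ has variance $1$ and is a sum of independent centered terms bounded by $2/\sigma_k\to0$.

If the limit of $a$ is positive, the central limit theorem gives $q_Z\to q_N$ pointwise. These functions are bounded in $L^2$, so they converge in $L^1$. Hence the ratio tends to $1$, a contradiction.

If $a\to0$, let $u=\sqrt{2\ln(1/a)}$, so that $u\to\infty$ and $u/\sigma_k\to0$. Expanding the moment generating function of each term gives $\ln\mathbb Ee^{uZ}\le(1+o(1))u^2/2$. By Jensen's inequality,
$$\frac{J_Z(a)}a\le\frac1u\ln\frac{\mathbb Ee^{uZ}}a\le(1+o(1))\,u.$$

For the other direction we use Kolmogorov's converse exponential inequality [17, Lemma 8.1]. It concerns a variance-one sum $Z$ of independent centered terms bounded by $b$. It states that $\Pr[Z>t]\ge e^{-(1+\omega)t^2/2}$ whenever $t$ is large enough and $tb$ is small enough, both in terms of $\omega>0$ alone. For fixed $\omega\in(0,1)$ it gives, eventually, $\Pr[Z>(1-\omega)u]>e^{-u^2/2}=a$. Hence $J_Z(a)\ge(1-\omega)au$. So $J_Z(a)\sim au\sim I(a)$, again a contradiction. □

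We can now prove the main theorem.

*Proof of Theorem 1.* We will take $\lambda\le1/14$ small in terms of $\zeta$, and then $C_0\ge6/\lambda^3$ large. The latter bound ensures that $k\ge(1-\lambda)T$.

Let $r=\mathrm{cor}(g)$ and $\nu=\nu(\rho)$. If $r\ge\rho-\epsilon/2$, we are done, because $g$ is a candidate in Step 5. Otherwise Theorem 2 gives $\epsilon/2<3\lambda(\nu+\epsilon)$, which forces $\nu>\epsilon$. The empirical correlation of $g$ is then within $7\lambda\nu\le\nu/2$ of $\rho$, so Step 3 does not clip it. Thus
$$0<\rho-r\le6\lambda\nu,\qquad|\hat r-r|\le\lambda\nu,\qquad\nu\le2v.\tag{5}$$

By (4) and the choice of $\theta$, both $\Pr[S_k\ge\theta]$ and $\Pr[S_k\le\theta]$ are at least $v/2$. Also $B\ge\sqrt k$ and $e^{-B^2/2k}=\lambda v<v/2$. So (3) implies $|\theta|\le B$. In particular $M\ge\gamma k$ and $2B-\theta\ge B$. Using (3) again,
$$\phi_k(2B-\theta)=2B-\theta+\mathbb E\big(-S_k-(2B-\theta)\big)_+\le2B-\theta+\lambda vB.$$

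The classifier $g$ is correct with probability $(1+r)/2$. So the right side of Lemma 3 is
$$\frac{1+r}2\phi_k(-\theta)+\frac{1-r}2\phi_k(2B-\theta)-(B-\theta)(1-\rho)\ \le\ G_k(r,\theta)+(B-\theta)(\rho-r)+\lambda vB.$$
The function $G_k(\cdot,\theta)$ is affine with slope $(\phi_k(-\theta)-\theta)/2$. Since $0\le\phi_k(-\theta)\le|\theta|+\sqrt k$, this slope is at most $2B$ in absolute value. Hence $G_k(r,\theta)\le G_k(\hat r)+2B|\hat r-r|$. Together with (5), this shows that some threshold $h'$ of $H$ satisfies
$$\rho-\mathrm{cor}(h')\le\frac{G_k(\hat r)+29\lambda vB}{\gamma k}.\tag{6}$$

Since $v\ge\epsilon/2$, Lemma 5 applies when $C_0$ is large, and gives $G_k(\hat r)\le(1+\lambda)\sigma_kK(\hat r)$. By Lemma 4(a) and $\sigma_k^2\ge\zeta k$,
$$29\lambda vB=O\!\left(\lambda\sqrt{\ln(1/\lambda)/\zeta}\right)\sigma_kK(\hat r).$$
Lemma 4(b) gives $K(\hat r)\le(1+7\lambda)K(\rho)$. So the right side of (6) is at most
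$$\frac{1+7\lambda}{\sqrt{1-\lambda}}\left(1+\lambda+O\!\left(\lambda\sqrt{\ln(1/\lambda)/\zeta}\right)\right)\Delta_T(\rho).$$
For small enough $\lambda$, this is at most $(1+\zeta)\Delta_T(\rho)$. Step 5 loses at most a further $\lambda\epsilon$. □

## 4 Analysis of the Lower Bound

We construct $T$ weak hypotheses with two properties. Each is a valid answer to every relabeling based on the earlier ones. Yet even when all of them are known, the best prediction is the constant $+1$. We first describe the values at a single point, and then copy them independently across $X$. Let $\mathrm{Ent}$ denote binary entropy in nats.

**Lemma 6.** *Let $0<\gamma,r<1$ and $\bar a=(1-r)/(1+r)$. Suppose that*
$$0<\Gamma\le\frac{G_T(r)}{\gamma T}-\frac{2\,\mathrm{Ent}(\bar a)}{\gamma^2T}.$$
*Then there is a distribution of signs $(y,c,h_1,\dots,h_T)$ such that:*

*(i) $\mathbb E[h_t-\gamma c\mid y,h_1,\dots,h_{t-1}]=0$ for every $t$;*

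*(ii) $\mathbb E[y\mid h_1,\dots,h_T]\ge0$ and $\mathbb E[y]=r$;*

*(iii) $\mathbb E[yc]=r+\Gamma$.*

*Proof.* Let $P$ be the distribution under which the coordinates of $\mathbf h=(h_1,\dots,h_T)$ are independent with mean $\gamma$. Write $S=\sum_t(\gamma-h_t)$, and let $S^{(t)}$ be this sum with term $t$ left out. Define
$$A(u)=\frac1{1+e^{-\gamma(u-\theta)/2}},$$
choosing $\theta$ by continuity so that $\mathbb E_PA(S)=\bar a$. Put
$$a(\mathbf h)=A(S),\qquad b(\mathbf h)=\frac{1-\gamma^2}{4\gamma}\left[A(S^{(T)}+\gamma+1)-A(S^{(T)}+\gamma-1)\right].$$
The function $A$ is increasing, and $A(u+2)\le e^\gamma A(u)\le(1+2\gamma)A(u)$. Since $S\ge S^{(T)}+\gamma-1$, we get $0\le b\le a\le1$.

Averaging $a(\mathbf h)(\gamma-h_t)$ over $h_t$ alone gives
$$\frac{1-\gamma^2}2\left[A(S^{(t)}+\gamma+1)-A(S^{(t)}+\gamma-1)\right].$$
Given $h_{<t}=(h_1,\dots,h_{t-1})$, the sums $S^{(t)}$ and $S^{(T)}$ have the same distribution. Therefore
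$$\mathbb E_P[a\,(\gamma-h_t)\mid h_{<t}]=2\gamma\,\mathbb E_P[b\mid h_{<t}].\tag{7}$$

Let $p=(1+r)/2$. Assign probabilities
$$\begin{aligned}\Pr[y=1,\ c=1,\ \mathbf h]&=p\,P(\mathbf h),\\ \Pr[y=-1,\ c=1,\ \mathbf h]&=p\,P(\mathbf h)\,(a(\mathbf h)-b(\mathbf h)),\\ \Pr[y=-1,\ c=-1,\ \mathbf h]&=p\,P(\mathbf h)\,b(\mathbf h).\end{aligned}$$
They sum to $p(1+\bar a)=1$. Property (i) is immediate for $y=1$. For $y=-1$, it says that $\mathbb E_P[a\,h_t-\gamma(a-2b)\mid h_{<t}]=0$, which is (7). Property (ii) holds because $a\le1$ and $p(1-\bar a)=r$.

Taking expectations in (7) and summing over $t$ gives
$$\mathbb E[yc]-r=2p\,\mathbb E_P[b]=\frac{p\,\mathbb E_P[aS]}{\gamma T}.$$
The logistic function satisfies
$$A(u)(u-\theta)+\frac2\gamma\,\mathrm{Ent}(A(u))=\frac2\gamma\ln\big(1+e^{\gamma(u-\theta)/2}\big)\ge(u-\theta)_+.$$
By concavity of the entropy,
$$p\,\mathbb E_P[aS]\ge p\bar a\theta+p\,\mathbb E_P(S-\theta)_+-\frac2\gamma\mathrm{Ent}(\bar a)\ge G_T(r)-\frac2\gamma\mathrm{Ent}(\bar a).$$
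So $\mathbb E[yc]\ge r+\Gamma$.

To obtain equality, replace $(a,b)$ by $(\omega a+(1-\omega)\bar a,\ \omega b)$ for a suitable $\omega\in(0,1]$. This preserves (7), the mean of $a$, and the inequalities $0\le b\le a\le1$. It multiplies $\mathbb E[yc]-r$ by $\omega$. □

*Proof of Theorem 3.* Write $\alpha=\epsilon_0/\gamma$, $\nu=\nu(\rho)$ and $\Delta=\Delta_T(\rho)$. Set
$$\kappa=\min\{\alpha/4,\ \zeta\Delta/10\},\qquad r=\rho-(1-\zeta)\Delta-2\kappa,\qquad\Gamma=(1-\zeta)\Delta+5\kappa.$$
Then $r+\Gamma=\rho+3\kappa$ and $\Gamma\le(1-\zeta/2)\Delta$.

By Lemma 4(a), $|r-\rho|\le\Delta=O(\nu/\sqrt{C_1})$. For large $C_1$, Lemmas 4(b) and 5 therefore give $G_T(r)/(\gamma T)\ge(1-\zeta/4)\Delta$. By (4) and Lemma 4(a),
$$\frac{2\,\mathrm{Ent}(\bar a)}{\gamma^2T}=O\!\left(\frac{\nu\ln(1/\nu)}{\gamma^2T}\right)=O\!\left(\frac{\Delta}{\sqrt{\zeta C_1}}\right),$$
which is at most $\zeta\Delta/4$ for large $C_1$. So Lemma 6 applies. Draw $(y(x),c(x),h_1(x),\dots,h_T(x))$ from its distribution, independently for each $x\in X$. The target function is $f=y$.

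*The weak learner.* Choose an integer $d$ with $\ell T\cdot T^{\ell T}e^{-d\gamma^2\kappa^2/32}\le1/20$. Given a labeled sample $U$ of size $m$, call a point *heavy* if it occurs more than $m/d$ times. Let $h_j^U$ equal the majority label in $U$ at each heavy point, and equal $h_j$ elsewhere. Write $\mathrm{cor}_U$ for empirical correlation. The learner $W$ returns the first $h_j^U$ that satisfies
$$\mathrm{cor}_U(h_j^U)\ge\gamma\,\mathrm{cor}_U(c)-\gamma\kappa/2.\tag{8}$$
If there is none, it returns one of $\pm c$ with nonnegative empirical correlation. That answer satisfies the same inequality.

Every output is $\pm c$ or differs from some $h_j$ in at most $d$ points. These functions induce at most $2+T(i+1)^d$ patterns on any $i$ points, so their VC dimension is bounded in terms of $d$ and $T$. By uniform convergence, we can choose $m$, independently of $X$ and of the tables, so that under any distribution all their empirical correlations are within $\gamma\kappa/4$ of the true ones with probability at least $1-\delta$. Hence, for every choice of tables, $W$ is a $(\gamma,\gamma\kappa,\delta)$ weak learner for $\{c\}$ under every marginal.

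*Each round reveals at most one new table.* Fix the booster's coins. A *script* assigns to each call in each round $t$ an index $j\le t$. There are at most $T^{\ell T}$ scripts. Fix one, and run the booster with each call $U$ answered by the scripted $h_j^U$. Every sample $U$ submitted in round $t$ is then a function of the tables $y,h_1,\dots,h_{t-1}$.

Condition on those tables, and let $n_x$ be the sum of the labels of $x$ in $U$. Then
$$m\big(\mathrm{cor}_U(h_t^U)-\gamma\,\mathrm{cor}_U(c)\big)=\sum_xn_x\big(h_t^U(x)-\gamma c(x)\big).$$
Each heavy point contributes a nonnegative amount. The other terms are independent, and they are centered by Lemma 6(i). Each lies in $[-2|n_x|,2|n_x|]$, and $\sum n_x^2\le m^2/d$ over these points. By Hoeffding's inequality, $h_t^U$ violates (8) with probability at most $e^{-d\gamma^2\kappa^2/32}$.

By the choice of $d$, with probability at least $19/20$ there is no such violation for any call under any script. On that event, induction over the rounds shows that the actual interaction with $W$ follows a script.

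*The output cannot do much better than the constant.* Let $\eta(x)=\mathbb E[y(x)\mid h_1(x),\dots,h_T(x)]$. By Lemma 6(ii), $\eta(x)$ is nonnegative and has mean $r$. Fix a script and a string of answers to the label queries. The output $h$ is then a function of the tables $h_1,\dots,h_T$ alone, and
$$\mathrm{cor}(h)\le\frac1{|X|}\sum_x\eta(x)+\frac1{|X|}\sum_xh(x)\big(y(x)-\eta(x)\big).$$
Conditioned on these tables, the last average exceeds $\kappa$ with probability at most $e^{-\kappa^2|X|/2}$. There are at most $T^{\ell T}2^{\sqrt{|X|}}$ choices of script and answers, so the union bound over them tends to $0$ as $|X|$ grows. The averages of $\eta$ and of $yc$ also concentrate.

Thus, for large $X$, with probability at least $0.9$ over the tables and the coins,
$$\mathrm{cor}(h)\le r+2\kappa=\rho-(1-\zeta)\Delta\qquad\text{and}\qquad\rho+2\kappa\le\mathrm{cor}(c)\le\rho+4\kappa.$$
Fix tables for which this holds with probability at least $0.9$ over the coins. Since $4\kappa\le\alpha$, taking $\mathcal C=\{c\}$ proves the last statement of the theorem.

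*Using the slack.* To obtain item 1, correct the mistakes of $c$ one at a time, stopping as soon as the correlation is at least $\rho+\alpha$. This is possible because $\rho+\alpha\le1$. The resulting classifier $c^*$ has $\rho+\alpha\le\mathrm{cor}(c^*)\le\rho+\alpha+2/|X|$. For $|X|\ge2/\kappa$,
$$\mathbb E_\mu|c^*-c|=\mathrm{cor}(c^*)-\mathrm{cor}(c)\le\alpha-\kappa.$$
So on every $\mathcal D'=\langle\mu,f'\rangle$,
$$\gamma\,\mathrm{cor}(c,\mathcal D')-\gamma\kappa\ge\gamma\,\mathrm{cor}(c^*,\mathcal D')-\epsilon_0.$$
The same $W$ is therefore a $(\gamma,\epsilon_0,\delta)$ weak learner for $\mathcal C=\{c^*\}$ and $\mu$. The booster's interaction is unchanged, so items 1 and 2 both hold. □

## 5 Applications

We first restate the results as bounds on the number of calls, and then apply them to a distribution-specific weak learner.

### 5.1 The Optimal Number of Calls

**Corollary 1.** *Consider the task of reaching correlation $\rho-\epsilon$, where $0<\epsilon\le1/2$.*

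*(a) For all $\rho$ and $\gamma$, it suffices to make $0.08/(\gamma^2\epsilon^2)+O(\ln(1/\epsilon)/\gamma^2)$ calls.*

*(b) Let $0<\rho<1$ and $T_0=(1-\gamma^2)K(\rho)^2/(\gamma^2\epsilon^2)$. If $\gamma$ is bounded away from $1$ and $\epsilon/\nu(\rho)\to0$, then $(1+o(1))T_0$ calls suffice. In the sense of Theorem 3, $(1-o(1))T_0$ rounds are necessary.*

*Proof.* For (a), apply Theorem 1 with $\zeta=0.01$ and tolerance $\epsilon/100$, rescaling the weak hypotheses if $\gamma>0.99$. The claim follows from Lemma 4(c), since $1.01\,\theta_*/\sqrt{0.08}<0.99$.

For (b), fix a small $\zeta$ and write $\nu=\nu(\rho)$. Lemma 4(a) gives $\gamma^2T_0=\Omega((\nu/\epsilon)^2\ln(1/\nu))$. As $\nu/\epsilon\to\infty$, this exceeds any fixed multiple of
$$\ln(1/(\zeta\epsilon))=\ln(1/\nu)+\ln(\nu/\epsilon)+\ln(1/\zeta).$$
So Theorem 1 applies with tolerance $\zeta\epsilon$ and $T=\lceil(\frac{1+\zeta}{1-\zeta})^2T_0\rceil$, and gives a loss of at most $\epsilon$. Theorem 3 applies with $T=\lfloor(1-2\zeta)^2T_0\rfloor$, and gives a loss greater than $\epsilon$. Now let $\zeta\to0$. □

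In particular, the best constant that can replace $29$ in the theorem of [1] for black-box boosters, as $\epsilon\to0$, is $\theta_*^2\approx0.0762$. Table 1 shows the constant at other noise levels.

| Benchmark error $(1-\rho)/2$ | 0.001 | 0.01 | 0.1 | 0.28 | 0.45 | 0.49 | 0.499 |
|---|---|---|---|---|---|---|---|
| $K(\rho)^2$ | 0.000011 | 0.00071 | 0.029 | 0.076 | 0.021 | 0.0019 | 0.000035 |

Table 1: The asymptotically optimal coefficient of $(1-\gamma^2)/(\gamma^2\epsilon^2)$ in the number of calls.

### 5.2 Agnostically Learning Decision Trees

Let $\mathcal C$ be the class of decision trees with at most $t$ leaves on the Boolean cube, and let $\mu$ be uniform. By [1, Lemma 4], the Kushilevitz–Mansour algorithm [18] gives a weak learner with $\gamma=1/t$ and any desired $\epsilon_0,\delta>0$. It makes polynomially many membership queries and returns a signed parity.

**Corollary 2.** *Let $0<\lambda\le1/3$ and $0<\epsilon\le1/2$. With high probability, $O(t^2\ln(1/\epsilon)/\lambda^2)$ runs of this learner produce a threshold $g$ of a sum of that many signed parities, such that both*
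$$\mathrm{err}(g)\le(1+3\lambda)\,\mathrm{err}(\mathcal C)+2\epsilon\qquad\text{and}\qquad\mathrm{cor}(g)\ge(1-3\lambda)\,\mathrm{cor}(\mathcal C)-2\epsilon.$$

*Proof.* Apply Theorem 2 with $\epsilon_0=\epsilon/t$, so that $\rho=\mathrm{cor}(\mathcal C)-\epsilon$. The first bound follows from $\nu(\rho)\le2\,\mathrm{err}(\mathcal C)+\epsilon$. The second follows from $\nu(\rho)\le\mathrm{cor}(\mathcal C)$, which holds because $\mathrm{cor}(\mathcal C)\ge0$. □

When $\mathrm{err}(\mathcal C)$ or $\mathrm{cor}(\mathcal C)$ is of order $\epsilon$, the theorem of [1] uses order $t^2/\epsilon^2$ runs for the same guarantee.

## 6 Conclusion

The optimal rate of black-box agnostic boosting is $K(\rho)\sqrt{1-\gamma^2}/(\gamma\sqrt T)$, and a relabeling algorithm with a random-walk potential attains it at all noise levels simultaneously. Two limitations remain. The weights depend on $\gamma$ and on the horizon, whereas those of [1] do not. The leading constant is also determined only when $\gamma^2T$ is large compared with $\ln(1/\nu(\rho))$. The exact optimum for each finite $T$ remains open.
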